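# A Black-Box Protocol that Turns Lipschitz, Exponentially Convergent Distributed Algorithms into Finite-Time Trackers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Protocols that track the solution of a time-varying network problem exactly after a finite time are usually designed for one problem class at a time. We give a general reduction instead. Consider any continuous-time distributed algorithm over a strongly connected digraph that is Lipschitz in state and time, and whose frozen-time versions converge exponentially from every initial state, with uniform constants. One additional scalar per agent turns it into a 1-hop protocol with bounded speeds that reaches the moving equilibrium set in finite time and stays there. No derivatives, convexity or Lyapunov function are needed. The gains depend only on the constants of the algorithm, measured at the worst agent, and on a return length that equals one for undirected graphs. Delays, sampling and noise cause an error at most proportional to their size. If the equilibrium is unique and bounded, a variant with finitely many restarts needs no tuning and works on every digraph. Conversely, for uniformly Lipschitz, uniquely solvable equations embedded in undirected graphs of bounded degree, the reduction yields size-independent tracking whenever a clairvoyant central controller can achieve it.**

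***Index Terms*—Distributed Time-Varying Optimization, Finite-Time Tracking, Directed Graphs, Black-Box Reduction.**

## I. Introduction

Many distributed algorithms for static problems converge exponentially. When the data move, these algorithms in general lag behind the solution. Santilli, Furchì, Oliva and Gasparri [1] proposed a nonsmooth protocol that removes the lag in finite time for quadratic programs with the sparsity of an undirected graph. They write a frozen-time optimality condition and then build a flow tailored to it. Their protocol uses 2-hop information, constant matrices, and a gain computed from the network size and other global quantities. They leave time-varying matrices and self-tuning gains open.

Their two-step method raises a broader question: *is an algorithm for the frozen-time problem all that exact tracking needs?* We show that it is, provided the algorithm is Lipschitz and converges exponentially from every initial state.

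Table I summarizes earlier work. Contracting dynamics track with bounded error, and feedforward terms remove this error asymptotically [2]. For smooth algorithms, exact tracking requires a model of the time variation [3]. The distributed methods [4], [5] use Hessians and time derivatives of gradients, while [6] estimates the derivatives of the data. Finite-time tracking is known for particular problems over undirected graphs, such as averaging [7] and quadratic resource allocation [8].

The closest general results concern static problems. Cortés [9] obtained finite-time convergence by normalizing gradient flows. Ozaslan and Jovanović [10] did so for general exponentially stable dynamics, by rescaling the vector field with a function of its norm. That norm, however, is a global quantity. Normalizing each component separately is local, but can destroy stability (Proposition 1).

| Work | Problem | Information | Guarantee |
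|---|---|---|---|
| [2], without feedforward | contracting dynamics | as in the given dynamics | bounded error |
| [4], [5] | sums of convex costs | undirected graph, second derivatives | asymptotic tracking |
| [7], [8] | averaging, resource allocation | undirected graph | finite-time tracking |
| [1] | quadratic programs, constant matrices | undirected graph, 2 hops | finite-time tracking |
| [10] | exponentially stable dynamics | global norm | finite time, static data |
| This paper | Lipschitz, exponentially convergent dynamics | strongly connected digraph, 1 hop | finite-time tracking |

TABLE I: Comparison with earlier work.

Our contributions are as follows.

a) Over a strongly connected digraph, one extra scalar per agent converts any such algorithm into an exact finite-time tracker (Theorem 1). The conversion introduces no dependence on the number of agents when the graph is undirected. The error under delays and noise is at most linear in their size (Corollary 1).

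b) A variant with finitely many restarts needs no constants. For a unique bounded equilibrium, it works on every digraph and needs the Lipschitz and exponential estimates only on bounded sets (Theorem 2).

c) For uniformly Lipschitz, uniquely solvable equations embedded in undirected graphs of bounded degree, size-independent centralized tracking, local exponential convergence and 1-hop finite-time tracking are equivalent (Theorem 3).

d) We obtain 1-hop trackers for the programs of [1] with uniformly nondegenerate time-varying matrices. We also obtain gradient-only trackers for sums of smooth strongly convex costs with bounded gradient drift over unbalanced, strongly connected digraphs.

In our protocol, each agent divides its update by a spatially discounted maximum of the residuals. The layer computing this maximum is related to dynamic max-consensus [11], [12]. The agents thus run the given algorithm on different clocks, whose ratio across the network may be very large. The key observation is that the clocks need to agree only within the region that can influence an agent during one convergence time. We bound this region by a propagation estimate in the spirit of Lieb and Robinson [13].

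## II. Notation and Preliminaries

Let $\mathcal G$ be a static digraph on $n$ agents. The set $\mathcal N_i$ contains the agents from which $i$ receives information, and $d(i,j)$ is the length of a shortest directed path from $i$ to $j$. Agent $i$ holds a vector $z_i$, and $z$ stacks these vectors.

We write $|\cdot|$ for the Euclidean norm and
$$\|z\|=\max_i|z_i|$$
for the worst-agent norm. Distances and Lipschitz constants refer to $\|\cdot\|$ unless stated otherwise.

Discontinuous differential equations are understood in the sense of Filippov. A bounded measurable right-hand side admits solutions on $[0,\infty)$ from every initial state [14]. Our convergence results hold for all solutions, so uniqueness is not needed.

## III. Problem Statement

A *distributed algorithm* is a map $F(z,t)$ whose block $F_i$ depends only on $t$ and on the $z_j$ with $j\in\mathcal N_i\cup\{i\}$. We call $F_i$ the *residual* of agent $i$. For fixed $t$, the flow of the frozen-time dynamics $dz/d\sigma=F(z,t)$ is denoted by $\Phi^t_\sigma$, and its equilibrium set by
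$$\mathcal Z(t)=\{z:F(z,t)=0\}.$$

*Problem 1:* Design a 1-hop protocol with bounded speeds, in which agent $i$ uses the algorithm only through the current value of $F_i$, such that every solution satisfies $z(t)\in\mathcal Z(t)$ after a finite time.

*Example 1 (Motivational Example):* The problem of [1] is
$$\min_x\ \tfrac12x^TQx+\varphi(t)^Tx\quad\text{s.t.}\quad Ax\ge b(t),\tag{1}$$
where $Q$ and $A$ have the sparsity of an undirected graph and each constraint belongs to one agent. The optimizer and its multiplier $\zeta$ are characterized by the vanishing of
$$g=Qx+\varphi-A^T\zeta,\qquad w=\min\{\zeta,Ax-b\}.\tag{2}$$
With $z=(x,\zeta)$, the map $F=-(g,w)$ is a distributed algorithm, and Problem 1 asks for primal–dual tracking.

*Assumption 1:* The graph is strongly connected. The *return length* $\ell$ is the least positive integer such that $d(i,j)\le\ell$ whenever $j\in\mathcal N_i$.

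Thus $\ell=1$ for undirected graphs, and $\ell\le n$ in general.

*Assumption 2:* For all $z,z',t,t'$,
$$\|F(z,t)-F(z',t')\|\le L\|z-z'\|+\kappa|t-t'|.$$

*Assumption 3:* There is $\tau>0$ such that, for all $z$ and $t$,
$$\|F(\Phi^t_\tau(z),t)\|\le\tfrac14\|F(z,t)\|.\tag{3}$$

Lemma 1 below shows that Assumption 3 is equivalent to exponential convergence. Put $\chi=L\tau$, and increase $L$ if necessary so that $\chi\ge1$. Let $S\ge1$ be a common Lipschitz constant of the maps $\Phi^t_\sigma$, $0\le\sigma\le\tau$. One can always take $S=e^\chi$. For contracting dynamics, the overshoot constant suffices.

*Remark 1:* Equilibria need not be unique. However, convergence must hold from every initial state. An algorithm that relies on an initialized conserved quantity must first be rewritten, as in Corollary 3.

## IV. Frozen-Time Dynamics

In this section $t$ is fixed and omitted. All constants are uniform in $t$.

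*Lemma 1:* Under Assumption 2, Assumption 3 holds if and only if $\mathcal Z\neq\emptyset$ and there are $C,\lambda>0$ such that
$$\operatorname{dist}(\Phi_\sigma(z),\mathcal Z)\le Ce^{-\lambda\sigma}\operatorname{dist}(z,\mathcal Z)\tag{4}$$
for all $z$ and $\sigma\ge0$. In that case,
$$\|F(\Phi_\sigma(z))\|\le S\|F(z)\|\quad(0\le\sigma\le\tau),\qquad \operatorname{dist}(z,\mathcal Z)\le2S\tau\|F(z)\|.\tag{5}$$

*Proof:* The identity
$$F(\Phi_\sigma(z))=\lim_{\eta\downarrow0}\frac{\Phi_\sigma(\Phi_\eta(z))-\Phi_\sigma(z)}{\eta}$$
gives the first bound in (5). Under Assumption 3, the residual at time $\sigma$ is therefore at most $S4^{-\lfloor\sigma/\tau\rfloor}\|F(z)\|$. The trajectory has length at most $\frac43S\tau\|F(z)\|$ and converges to a zero of $F$. This proves the second bound. Together with $\|F(z)\|\le L\operatorname{dist}(z,\mathcal Z)$, these estimates give (4).

Conversely, assume (4) and choose $\sigma_1$ with $Ce^{-\lambda\sigma_1}\le\frac12$. In time $\sigma_1$, the state moves by at least $\frac12\operatorname{dist}(z,\mathcal Z)$ and by at most $\sigma_1e^{L\sigma_1}\|F(z)\|$. Hence
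$$\|F(\Phi_\sigma(z))\|\le 2LC\sigma_1e^{L\sigma_1}e^{-\lambda\sigma}\|F(z)\|,$$
which gives (3) for large $\tau$. ∎

*Remark 2:* Discrete-time methods also supply examples. Suppose that a distributed Lipschitz iteration $z^+=\Psi(z)$ has a nonempty convex fixed-point set, and reduces the distance to it by a factor $q<1$ in some norm. Set $F=\Psi-\mathrm{id}$. By convexity of the distance, the step $z+\eta F(z)$ reduces it by the factor $1-\eta(1-q)$ for $\eta\in[0,1]$. Thus $F$ satisfies (4).

The next lemma shows that an agent tolerates perturbations that grow linearly with the distance from it.

*Lemma 2:* Let Assumptions 1–3 hold. Fix an agent $o$ and $\sigma\in[0,\tau]$. If $c_0,c_1\ge0$ and $|x_i|\le c_0+c_1d(i,o)$ for all $i$, then, for every $z$,
$$|F_o(\Phi_\sigma(z+x))-F_o(\Phi_\sigma(z))|\le2LS(c_0+5\chi c_1).$$

*Proof:* Define $\|x\|_o=\max_i2^{-d(i,o)}|x_i|$. If $j\in\mathcal N_i$, then $d(j,o)\le d(i,o)+1$. Since $F$ is distributed, it is $2L$-Lipschitz in $\|\cdot\|_o$. By Gronwall's inequality, $F_o\circ\Phi_\sigma$ is $2Le^{2\chi}$-Lipschitz in this norm. It is also $LS$-Lipschitz in $\|\cdot\|$.

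Let $R=\lceil3\chi\rceil$, so that $e^{2\chi}\le2^R$ and $R+1\le5\chi$. Adding the blocks of $x$ with $d(i,o)\le R$ changes $F_o\circ\Phi_\sigma$ by at most $LS(c_0+c_1R)$.

The sequence $2^{-k}(c_0+c_1k)$ is nonincreasing for $k\ge1$. The remaining blocks therefore have $\|\cdot\|_o$-norm at most $2^{-R-1}(c_0+c_1(R+1))$. Adding them causes a further change of at most $L(c_0+c_1(R+1))$. Summing the two bounds proves the claim. ∎

## V. Distributed Tracking Algorithm Design

Each agent keeps one additional scalar $r_i$. Given $\alpha,\beta>0$ and $\epsilon\in(0,1)$, it computes
$$m_i=\max\Big\{|F_i(z,t)|,\ (1-\epsilon)\max_{j\in\mathcal N_i}r_j\Big\}$$
and runs
$$\dot z_i=\alpha\frac{F_i(z,t)}{m_i},\qquad \dot r_i=\beta\operatorname{sign}(m_i-r_i).\tag{6}$$
Here $0/0=0$, and $m_i=|F_i|$ if $\mathcal N_i$ is empty. The only new information that agent $i$ receives is $r_j$ for $j\in\mathcal N_i$. The initial state is arbitrary.

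We treat ideal and imperfect implementations together.

*Definition 1:* For $\nu\ge0$, a *$\nu$-solution* is a locally absolutely continuous pair $(z,r)$ such that, for every $i$ and almost every $t$,
$$|\dot z_i|\le\alpha,\qquad|\dot r_i|\le\beta,\qquad\Big|\frac{m_i}{\alpha}\dot z_i-F_i(z,t)\Big|\le\nu,\tag{7}$$
and $\dot r_i=\beta\operatorname{sign}(m_i-r_i)$ whenever $|m_i-r_i|>\nu$.

Every Filippov solution of (6) is a $0$-solution. Indeed, $F_i/m_i$ is continuous where $m_i>0$, and $F_i=0$ where $m_i=0$.

### A. Convergence Analysis

Write $\rho(t)=\|F(z(t),t)\|$ and $T_0=\|m(0)-r(0)\|/(\epsilon\beta)$. The gain conditions are
$$\beta\ge\frac{L\alpha+\kappa}{1-\epsilon},\tag{8}$$
$$\epsilon\le\frac1{200\,\ell S\chi^2},\qquad\alpha\ge50\,S\chi\tau\kappa.\tag{9}$$

We first describe the network on the clock of a single agent.

*Lemma 3:* Let Assumptions 1–2 and (8) hold, and consider a $\nu$-solution. Suppose that $\rho\le B$ on an interval $I\subset[T_0,\infty)$, where $B>0$ and $B\ge\nu/\epsilon$. Fix an agent $o$, and define a new time $\sigma$ on $I$ by
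$$\frac{dt}{d\sigma}=\frac{m_o+\epsilon B}{\alpha}.$$
Then $\epsilon B/\alpha\le dt/d\sigma\le2B/\alpha$ and, almost everywhere,
$$\Big|\frac{dz_i}{d\sigma}-F_i(z,t)\Big|\le2\epsilon B\big(1+\ell\,d(i,o)\big)\quad\text{for all }i.\tag{10}$$

*Proof:* Along the solution, $F_i$ has speed at most $L\alpha+\kappa$. By (8), $m_i$ has speed at most $(1-\epsilon)\beta$. Thus $|m_i-r_i|$ decreases at rate at least $\epsilon\beta$ whenever it exceeds $\nu$. It follows that $|m_i-r_i|\le\nu$ for $t\ge T_0$.

On $I$, we then have $\|m\|\le\max\{\rho,(1-\epsilon)(\|m\|+\nu)\}$, which implies $\|m\|\le B$. This proves the bounds on $dt/d\sigma$.

For $j\in\mathcal N_i$,
$$m_i\ge(1-\epsilon)(m_j-\nu)\ge m_j-2\epsilon B.$$
Applying the same inequality along a shortest path from $i$ to $j$ gives $m_j\ge m_i-2\ell\epsilon B$. Hence $m$ changes by at most $2\ell\epsilon B$ across every link, and
$$|m_i-m_o|\le2\ell\epsilon B\,d(i,o).$$
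By (7), the left side of (10) is at most $|m_o+\epsilon B-m_i|+\nu$. Since $\nu\le\epsilon B$, the claim follows. ∎

*Lemma 4:* In the setting of Lemma 3, let Assumption 3 and (9) also hold, and let $I=[t_1,t_2]$. Then
$$\rho(t_2)\le\max\{S\rho(t_1),B/4\}+B/4.\tag{11}$$
If $t_2-t_1\ge2\tau B/\alpha$, then $\rho(t_2)\le B/2$.

*Proof:* Fix an agent $o$ and use its time $\sigma$. Go backward from $t_2$ until either $\tau$ units of $\sigma$ have elapsed or $t_1$ is reached. Call the resulting instant $s$ and the elapsed amount $\bar\sigma\le\tau$. By Lemma 3,
$$t_2-s\le2\tau B/\alpha.$$
Moreover, $\bar\sigma=\tau$ if $t_2-t_1\ge2\tau B/\alpha$.

Let $y(\sigma)$, $0\le\sigma\le\bar\sigma$, be the trajectory $z$ on $[s,t_2]$ in the new time. By (10) and Assumption 2,
$$|y_i'-F_i(y,s)|\le c_0+c_1d(i,o),\qquad c_0=2\epsilon B+\frac{2\kappa\tau B}{\alpha},\quad c_1=2\ell\epsilon B.$$

As in the nonlinear variation-of-constants formula, consider the Lipschitz function
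$$G(\sigma)=F_o\big(\Phi^s_{\bar\sigma-\sigma}(y(\sigma)),s\big).$$
The values $G(\sigma+\eta)$ and $G(\sigma)$ are obtained by applying the same map $F_o(\Phi^s_{\bar\sigma-\sigma-\eta}(\cdot),s)$ to $y(\sigma+\eta)$ and to $\Phi^s_\eta(y(\sigma))$. For almost every $\sigma$, these two points differ by $\eta(y'-F(y,s))+o(\eta)$. Lemma 2 thus gives $|G'|\le2LS(c_0+5\chi c_1)$ almost everywhere.

Since $G(\bar\sigma)=F_o(z(t_2),s)$ and $\chi,S,\ell\ge1$, we obtain
$$\begin{aligned}|F_o(z(t_2),t_2)|&\le|G(0)|+2\chi S(c_0+5\chi c_1)+\frac{2\kappa\tau B}{\alpha}\\&\le|G(0)|+\Big(24\,\ell S\chi^2\epsilon+\frac{6S\chi\tau\kappa}{\alpha}\Big)B\\&\le|G(0)|+B/4,\end{aligned}$$
where the last step uses (9).

If $\bar\sigma=\tau$, then $|G(0)|\le\rho(s)/4\le B/4$ by (3). Otherwise $s=t_1$, and $|G(0)|\le S\rho(t_1)$ by (5). Maximizing over $o$ proves both claims. ∎

*Theorem 1:* Let Assumptions 1–3 hold, and let the gains satisfy (8)–(9). Define
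$$T=T_0+\frac{8S\tau}{\alpha}\big(\rho(0)+(L\alpha+\kappa)T_0\big).\tag{12}$$
Every $\nu$-solution satisfies, for all $t\ge T$,
$$\rho(t)\le\frac\nu\epsilon,\qquad\operatorname{dist}(z(t),\mathcal Z(t))\le\frac{2S\tau\nu}{\epsilon}.$$
In particular, every Filippov solution of (6) satisfies $z(t)\in\mathcal Z(t)$ for all $t\ge T$.

*Proof:* We first bound the overshoot. Fix $t>T_0$, and let $B$ be the maximum of $\rho$ on $[T_0,t]$. If $B>\nu/\epsilon$, apply (11) with $t_1=T_0$ and with $t_2$ a maximizing instant. This gives
$$B\le\max\{S\rho(T_0),B/4\}+B/4,$$
and hence $B\le2S\rho(T_0)$.

Now set
$$B_k=2^{1-k}S\rho(T_0),\qquad s_0=T_0,\qquad s_{k+1}=s_k+2\tau B_k/\alpha.$$
We claim that $\rho\le\max\{B_k,\nu/\epsilon\}$ on $[s_k,\infty)$. The case $k=0$ was just proved. If $B_k\le\nu/\epsilon$, the induction step is immediate. Otherwise, it follows from the second part of Lemma 4 with $B=B_k$ and $t_1=s_k$.

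The instants $s_k$ converge to $T_0+8S\tau\rho(T_0)/\alpha$. This is at most $T$, because $\rho$ has speed at most $L\alpha+\kappa$. The residual bound follows, and (5) gives the distance bound. ∎

*Remark 3:* The number of agents does not appear in (8), (9) or (12). It can enter only through $\ell$ and the constants of the given algorithm. For later use, note that the proof of the residual bound invokes (3) only at points $(z(s),s)$ of the trajectory.

*Corollary 1:* Under the hypotheses of Theorem 1, suppose that each agent evaluates (6) from values of the states and of time that are at most $\delta$ old. Allow a further error of size at most $e$ in $F_i$ and in each value of $r$ that it uses. Then
$$\operatorname{dist}(z(t),\mathcal Z(t))\le\frac{4S\tau}{\epsilon}(\beta\delta+e)\qquad(t\ge T).$$

*Proof:* The speeds remain bounded by $\alpha$ and $\beta$. By (8), the values used for $F_i$, $r_i$ and $r_j$, and hence for $m_i$, are each in error by at most $\beta\delta+e$. The trajectory is therefore a $\nu$-solution with $\nu=2(\beta\delta+e)$. ∎

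This covers unequal time-varying delays, quantization and asynchronous Euler steps.

### B. Choice of the Gains

The gains can be found online by a switching search, an idea from adaptive control [15]. Each agent stores an integer level $k$, enters level $1$ at time zero, and follows three rules.

i) On entering level $k$, it resets $z_i$ and $r_i$ to zero. It then runs (6) with $\alpha=k$, $\beta=k^3$ and $\epsilon=1/(k+1)$.

ii) At times $2,3,\dots$ after entering the level, it moves to level $k+1$ if $F_i$ was not identically zero during the preceding unit interval.

iii) It immediately adopts any higher level held by an agent in $\mathcal N_i$.

This variant assumes exact measurements and instantaneous communication. The highest level in the network increases at most once in two time units, so switching instants do not accumulate.

The restarts also allow weaker estimates on $F$.

*Assumption 4:* There is a bounded curve $z^*(t)\in\mathcal Z(t)$. For every $R$, the map $F$ is Lipschitz on $\{\|z\|\le R\}\times[0,\infty)$, and there are $C,\lambda>0$ such that, on this set,
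$$\|\Phi^t_\sigma(z)-z^*(t)\|\le Ce^{-\lambda\sigma}\|z-z^*(t)\|\qquad(\sigma\ge0).$$

In particular, $z^*(t)$ is then the only equilibrium.

*Theorem 2:* Suppose that either

a) Assumptions 1–3 hold and $\sup_t\|F(0,t)\|<\infty$; or

b) Assumption 4 holds and $\mathcal G$ is an arbitrary digraph.

Under rules i)–iii), the levels change finitely many times, and $z(t)\in\mathcal Z(t)$ after a finite time.

*Proof:* If the level of an agent is eventually constant, rule ii) implies that its residual eventually vanishes. It thus suffices to bound the levels.

*Case a).* All agents change level together. For large $k$, conditions (8)–(9) hold. Measured from the start of level $k$, we have $T_0=O(k^{-2})$ and $T=O(k^{-1})$, uniformly in the starting time. Once $T\le1$, the level cannot increase.

*Case b), strongly connected graph.* All balls below are centered at zero. Put $R_0=\sup_t\|z^*(t)\|+2$. By Assumption 4, there are $R_1,R_2,\sigma_1$ with the following properties.

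- Frozen trajectories from the ball of radius $R_0$ stay in the ball of radius $R_1$, and lie in the ball of radius $R_0-1$ at time $\sigma_1$.
- Frozen trajectories from the ball of radius $R_1+1$ stay in the ball of radius $R_2$.

Modify $F$ by first projecting each block $z_i$ onto the Euclidean ball of radius $R_2$. The modified map is distributed, satisfies Assumption 2, and is bounded by some $B$. By the converse argument in Lemma 1, it satisfies (3) for $\|z\|\le R_1+1$, with a suitable $\tau$.

Consider a large level $k$ for the modified map. After the initial period $T_0$, we have $\|z\|\le\alpha T_0\le R_0$. Now use the time $\sigma$ of Lemma 3. Over any window of length $\sigma_1$, the trajectory solves the equation frozen at the start of the window, up to a defect of at most
$$2\epsilon B(1+\ell n)+2\kappa\sigma_1B/\alpha.$$
This tends to zero as $k\to\infty$. By Gronwall's inequality, the trajectory stays within $\frac12$ of the frozen one when $k$ is large. Starting in the ball of radius $R_0$, it therefore remains in the ball of radius $R_1+\frac12$ and ends the window in the ball of radius $R_0$.

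Repeating this argument shows that the modification is never active and that (3) holds along the trajectory. By Remark 3, Theorem 1 applies, and we conclude as in case a).

*Case b), arbitrary graph.* We use induction over the strongly connected components, in topological order. Fix a component, and let $U$ be the set of outside agents that can reach it. By induction, these agents eventually have constant levels and zero residuals.

The agents in $U$ form a closed subsystem, so Assumption 4 gives $z_U(t)=z_U^*(t)$ from then on. This curve is Lipschitz because the speeds are bounded. Moreover, $\max_{i\in U}|r_i|$ decreases at rate at least one while it is positive, so it vanishes in finite time.

Afterwards, the component runs the protocol for the algorithm obtained by substituting $z_U^*(t)$ into $F$. That algorithm satisfies Assumption 4, so the previous case bounds its level. ∎

### C. Converse Results

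We now ask whether the reduction misses any problem that could be tracked by other means. Following the viewpoint of [1], consider a *network-embedded problem*
$$h(z)=p(t),\tag{13}$$
where $h$ is a bijection, $h_i$ depends only on the variables of $i$ and its neighbors, and agent $i$ observes $p_i(t)$. No convexity or smoothness is assumed.

Program (1), with $Q\succ0$ and $A$ of full row rank, has this form. Take
$$h(x,y)=(Qx-A^Ty^+,\ Ax-y^-),\qquad p=(-\varphi,b),$$
where $y^\pm=\max\{\pm y,0\}$. Then $y^+$ is the multiplier and $y^-$ is the slack.

*Theorem 3:* Consider a family of problems (13) over connected undirected graphs. Suppose that the degrees, block dimensions and Lipschitz constants of $h$ are uniformly bounded. Let the data $p$ range over all $1$-Lipschitz curves. The following are equivalent, where all bounds are uniform over the family and the data.

a) *Centralized tracking.* There is $K$ such that, for every problem and every $p$, some $K$-Lipschitz curve coincides with $h^{-1}(p(t))$ for all large $t$.

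b) *Local exponential convergence.* Every problem has a distributed algorithm on an enlarged state, in which agent $i$ reads only $p_i(t)$, and whose equilibria satisfy $z=h^{-1}(p(t))$. Assumptions 2–3 hold, with bounded constants and a bounded number of states per agent.

c) *Local finite-time tracking.* Every problem has a 1-hop protocol, in which agent $i$ reads only $p_i(t)$, that tracks $h^{-1}(p(t))$ exactly from every initial state. Its speeds and number of states per agent are bounded. Its settling time is at most a constant times the initial distance from its rest states for the constant data $p(0)$.

*Proof:* Clearly c) implies a).

To see that b) implies c), apply Theorem 1 with $\ell=1$. The rest states of (6) for the data $p(0)$ form the set $\mathcal Z(0)\times\{0\}$. Both $\rho(0)$ and $\|m(0)-r(0)\|$ are at most a constant times the distance from this set, so (12) gives the required bound.

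It remains to prove that a) implies b). We combine the weighting argument of Combes and Thomas [16] with overlapping subproblems, as used for graph-structured optimization in [17], [18].

*Decay of sensitivity.* Let $p$ move back and forth at unit speed between any two points. Then a) shows that $h^{-1}$ is $K$-Lipschitz. Let $L_h$ be the common Lipschitz bound for $h$. By Rademacher's theorem, $h^{-1}$ is differentiable almost everywhere. Its derivative is the inverse of a Jacobian $J$ of $h$, which has the sparsity of the graph and satisfies $\|J\|\le L_h$ and $\|J^{-1}\|\le K$.

Fix an agent $i$. Put $\omega=1+1/(2KL_h)$, and let $W$ multiply block $j$ by $\omega^{-d(i,j)}$. Neighboring weights have a ratio within $\omega-1$ of one. Hence
$$\|WJW^{-1}-J\|\le L_h(\omega-1)=\frac1{2K},$$
and a Neumann series gives $\|WJ^{-1}W^{-1}\|\le2K$. Integrating this bound along segments yields
$$\big|[h^{-1}(p)-h^{-1}(p')]_i\big|\le2K\max_j\omega^{-d(i,j)}|p_j-p_j'|.\tag{14}$$

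*Local maps.* Choose an integer $R\ge1$ with $2KL_h\omega^{-R}\le\frac18$. Given $z$ and $p$, let $\hat z_j=z_j$ for $d(i,j)\le R$, and $\hat z_j=0$ otherwise. Let $\hat p_j=p_j$ for $d(i,j)<R$, and $\hat p_j=h_j(\hat z)$ otherwise. Define
$$H_i(z,p)=[h^{-1}(\hat p)]_i.$$
This map depends only on blocks within distance $R$ of $i$. It is $K$-Lipschitz in $p$ and, by (14), $\frac18$-Lipschitz in $z$. If $h(z)=p$, then $\hat p=h(\hat z)$, so $H_i(z,p)=z_i$.

*Reduction to one hop.* For each $j$ with $d(i,j)\le R$, give agent $i$ a state $y_{ij}$ that estimates the pair $(z_j,8Kp_j)$. Define an iteration $\Psi$ by the following simultaneous updates.

- Replace $y_{ii}$ by $(z_i,8Kp_i)$.
- For $j\ne i$, replace $y_{ij}$ by $y_{kj}$, where $k$ is a fixed neighbor of $i$ closer to $j$.
- Replace $z_i$ by $H_i$, evaluated at the estimates held by $i$.

Put $\theta=2^{1/(R+1)}$. Measure the enlarged state by the maximum of all $|z_i|$ and all $\theta^{-1-d(i,j)}|y_{ij}|$. In this norm, the updates of the estimates have Lipschitz constant $1/\theta$. The updates of the $z_i$ have Lipschitz constant at most
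$$\frac28+\frac{2K}{8K}=\frac12\le\frac1\theta.$$
Thus $\Psi$ is a contraction, and its fixed point consists of $h^{-1}(p)$ and exact estimates.

The flow of $F=\Psi-\mathrm{id}$ contracts at rate $1-1/\theta$ in this norm. The norm is equivalent to the worst-agent norm, with factors depending only on $R$ and the degree bound. Assumptions 2–3 therefore hold with uniform constants and $\kappa=8K$. ∎

The maps $H_i$ are designed offline from the whole of $h$, and the number of estimates may be exponential in $R$. Theorem 3 is therefore an existence result.

Finally, we show that the communication in (6) cannot be replaced by a fixed nonlinearity applied to each residual.

*Proposition 1:* Let $g_1,g_2:\mathbb R\to\mathbb R$ be bounded and measurable. Suppose that they are continuous on some interval $(0,a)$ and have right limits $\gamma_1,\gamma_2$ at zero. Then, for one of three fixed affine two-agent algorithms satisfying Assumptions 1–3, the protocol $\dot z_i=g_i(F_i)$ does not solve Problem 1.

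*Proof:* If some $\gamma_i\le0$, take $F=t\mathbf 1-z$. Then $\dot F_i=1-g_i(F_i)>\frac12$ for small $F_i>0$, so a solution can leave $F=0$.

Otherwise, exchange the agents if necessary so that $\gamma_1\ge\gamma_2>0$. Take $F=Jz$ with
$$J=\begin{bmatrix}1&-1/2\\6&-2\end{bmatrix}.$$
This matrix has trace $-1$ and determinant $1$, so it is Hurwitz. Both entries of $J(\gamma_1,\gamma_2)^T$ are positive. Hence $\dot F=Jg(F)$ has a solution that leaves zero into the positive quadrant.

In both cases, the departure can occur at any time and can be repeated after every return. ∎

## VI. Applications

To apply the theorems, it suffices to study a static algorithm. Primes below denote derivatives along the frozen flow.

*Corollary 2:* Consider program (1) with the sparsity described in Example 1. Let $Q,A,\varphi,b$ all be bounded and Lipschitz in time, with $Q$ symmetric. Suppose that, for some $c>0$ and all $t$,
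$$Q-A^TA\succeq cI,\qquad AA^T\succeq cI.$$
Rules i)–iii), applied to $F=-(g,w)$ from (2), track the optimizer and its multiplier exactly after a finite time. They use 1-hop information and no global constants.

The two matrix conditions are time-uniform versions of assumptions in [1].

*Proof:* For almost every $\sigma$, there is a diagonal matrix $\Sigma$ with entries in $\{0,1\}$ such that
$$g'=-Qg+A^Tw,\qquad w'=-(I-\Sigma)w-\Sigma Ag.$$
For $V_0=\frac12(|g|^2+|w|^2)$, this gives
$$V_0'=-g^TQg+w^T(I-\Sigma)Ag-|(I-\Sigma)w|^2\le-g^TQg+\tfrac14|Ag|^2\le-c|g|^2.$$
Also, for a uniform constant $C$,
$$(w^TAg)'\ge c|w|^2-C|g|(|g|+|w|).$$
We add a cross term, as in [19]. For small $\eta>0$, the function $V_0-\eta w^TAg$ is comparable to $V_0$ and, by Young's inequality, decays exponentially at a uniform rate.

Thus (3) holds. The KKT pair is unique, and it is bounded by (5). Lemma 1, applied at each frozen time, now gives Assumption 4. Theorem 2 completes the proof. ∎

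Next, consider minimizing $\sum_if_i(x,t)$ over $x\in\mathbb R^q$. We use a continuous-time form of the push–pull method [20], [21], written so that no initialization is required. Agent $i$ knows its out-degree $D_i$ and holds $z_i=(x_i,v_i)$. Its residual is $F_i=(u_i,y_i)$, where
$$y_i=\nabla f_i(x_i,t)-D_iv_i+\sum_{j\in\mathcal N_i}v_j,\qquad u_i=\sum_{j\in\mathcal N_i}(x_j-x_i)-\gamma y_i.\tag{15}$$

*Corollary 3:* Let $\mathcal G$ be strongly connected. Suppose that each $f_i(\cdot,t)$ is $C^2$, with $\mu I\preceq\nabla^2f_i\preceq L_fI$ for some $\mu>0$. Suppose also that $\nabla f_i$ is Lipschitz in $t$, uniformly in $x$. For sufficiently small $\gamma>0$ and gains satisfying (8)–(9), protocol (6) applied to (15) gives
$$x_i(t)=\arg\min_x\sum_jf_j(x,t)\quad\text{for all }i\text{ and }t\ge T.$$

*Proof:* Write $u=-L_rx-\gamma y$ and $y=\nabla f-L_cv$. The Laplacians act blockwise and satisfy $L_r\mathbf 1=0$ and $\mathbf 1^TL_c=0$. At an equilibrium, the $x_i$ agree and the gradients sum to zero. Assumption 2 is immediate, so only Assumption 3 remains.

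With $H=\operatorname{diag}(\nabla^2f_i(x_i,t))$, we have
$$y'=Hu-L_cy,\qquad u'=-L_ru-\gamma y'.$$
Let $a$ and $\pi$ be the positive probability vectors with $a^TL_r=0$ and $L_c\pi=0$. Define
$$s=\sum_iy_i,\qquad\tilde y=y-\pi\otimes s,\qquad\Pi=I-\mathbf 1a^T,\qquad\tilde u=\Pi u/\gamma,$$
and put $\xi=(\tilde y,\tilde u)$. Since $a^Tu=-\gamma a^Ty$,
$$u=-\gamma(a^T\pi)\mathbf 1\otimes s+\gamma\,O(|\xi|).$$
Here and below, the implied constants do not depend on $\gamma$. Consequently,
$$\begin{aligned}s'&=-\gamma(a^T\pi)\Big(\sum_i\nabla^2f_i(x_i,t)\Big)s+\gamma\,O(|\xi|),\\ \tilde y'&=-L_c\tilde y+\gamma\,O(|s|+|\xi|),\\ \tilde u'&=-L_r\tilde u+\Pi L_c\tilde y+\gamma\,O(|s|+|\xi|).\end{aligned}$$

The linear part of the last two equations is block triangular. By strong connectivity, it is Hurwitz on the subspace $\mathbf 1^T\tilde y=0$, $a^T\tilde u=0$. In a suitable quadratic norm $|\cdot|_*$, there are therefore $c,C>0$ such that
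$$|s|'\le-c\gamma|s|+C\gamma|\xi|_*,\qquad|\xi|_*'\le-c|\xi|_*+C\gamma(|s|+|\xi|_*).$$
For small $\gamma$, the quantity $|s|+\sqrt\gamma\,|\xi|_*$ decays exponentially. It is comparable to $\|F\|$, so Assumption 3 holds and Theorem 1 applies. ∎

This protocol evaluates only gradients and uses $2q+1$ states per agent. Taking $f_i=\frac12|x-p_i(t)|^2$ gives exact finite-time tracking of the average of Lipschitz signals on every strongly connected digraph, balanced or not.

## VII. Conclusions and Future Work

For Lipschitz distributed algorithms over strongly connected digraphs, uniform global exponential convergence at frozen time is enough for exact finite-time tracking. The conversion costs one scalar per agent and keeps all speeds bounded. Over undirected graphs, it also preserves size-independent performance. For the network-embedded problems of Theorem 3, such performance is attainable locally whenever it is attainable centrally.

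Exactness is proved for undelayed, noise-free communication, while Corollary 1 bounds the error otherwise. The constants in (9) are sufficient and have not been optimized. It remains open whether the dependence on the return length is necessary, and whether a similar reduction exists for switching graphs or for discontinuous projected dynamics.
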